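# A parametric variational inequality with coefficients discontinuous in the unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a variational inequality of Leray–Lions type, defined by a supremum over parameters, on an arbitrary closed convex subset of $W_0^{1,r}(\Omega)$. Under growth, strict monotonicity, compactness and coercivity assumptions, we prove solvability when the coefficients, including the principal ones, are discontinuous in the unknown. They are required to have one-sided limits or, more generally, discontinuities with a common profile, and at a discontinuity the supremum also runs over the limit values. For continuous coefficients we recover a theorem of Inoan and Kolumbán without four of its ten hypotheses. We also consider a scalar parameter chosen pointwise by an upper semicontinuous interval-valued switching law. For $r=2$ and dimension $n\ge2$, the problem is solvable for all admissible data if and only if the law has a selection with one-sided limits.

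*Mathematics Subject Classification:* 47J20, 35J87, 35R05.

*Key words and phrases:* parametric variational inequalities, Leray–Lions operators, discontinuous coefficients, regulated selections.

## 1. Introduction

Existence theorems for quasilinear variational inequalities usually rest on the method of Leray and Lions [15], in which the coefficients depend continuously on the unknown. Inoan and Kolumbán [11] applied it to the problem of finding $u$ in a closed convex set $K\subset H_0^1(\Omega)$ such that

$$\sup_{p\in P(u)}\int_\Omega \big[A(p,x,u,\nabla u)\cdot\nabla(w-u)+a_0(p,x,u,\nabla u)(w-u)\big]\,dx\ge0,\qquad\forall\,w\in K.\tag{1}$$

Their Theorem 8 gives a solution under ten hypotheses:

- the Carathéodory condition (H1), linear growth (H2), strict monotonicity (H3) and ellipticity (H4);
- convexity of the set of operators attached to $P(u)$ (H5);
- compactness of $P(u)$ (H6) and weak upper semicontinuity of $P$ (H7);
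- coercivity (H8), a compatibility condition along sequences (H9), and Lipschitz dependence on $p$ (H10).

Suppose now that the parameter is chosen separately at each point, as for a material that changes phase when $u(x)$ crosses a threshold. The coefficients then jump with $u$. The set of admissible parameter fields is no longer compact, and their oscillations can interact with those of the gradient. Our aim is to determine when a solution still exists.

Our main result, Theorem 5, allows such jumps, and certain discontinuities of the second kind, in all coefficients and on every closed convex set. At a discontinuity the supremum includes the limit values, in the spirit of Filippov [9]. We retain growth, strict monotonicity, coercivity and a weaker form of (H6)–(H7), while (H4), (H5), (H9) and (H10) are dropped. Theorem 9 is a converse in dimension $n\ge2$. For two classes of switching laws, one of which contains all scalar interval-valued laws, a selection with one-sided limits is necessary as well as sufficient for solvability with all admissible data. In particular, a coercive bang-bang problem is solvable if its switching function is analytic in the unknown, but need not be if that function is only $C^\infty$ (Corollary 10).

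Discontinuous lower order terms are well understood through set-valued pseudomonotone operators [4], [5]; see also [10]. For the principal part, the closest results we know are the following.

- In the dam problem [1], [3], [6], the flux contains a Heaviside term, and the constraint has a special form.
- Kim, Lee and Shahgholian [12] study the free boundary created by a jump of conductivity.
- Boccardo and Buttazzo [2] treat equations linear in the gradient, with coefficients measurable in $u$ and equicontinuous in $x$ on large sets. Their theorem and ours do not contain each other. They also give a nonexistence example for the unrelaxed equation, whereas our examples rule out relaxed solutions too.

We know of no earlier theorem for general Leray–Lions fields with jumps in the unknown on arbitrary convex sets, and of no earlier necessary and sufficient condition for switching laws.

Several ideas are borrowed. The use of the chain rule to handle a discontinuity in the unknown appears in the dam problem and in [2], [8]. Dispensing with ellipticity follows Landes and Mustonen [14]. Averaging over parameters is the relaxation of control theory [17]; for continuous coefficients these last two known tools already suffice. The counterexample combines laminates, as in Murat [16], with the truncation used for comparison principles in [7].

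Section 2 contains the formulation and the auxiliary results. The existence theorem is proved in Section 3. Section 4 treats parameters chosen pointwise and proves the converse.

## 2. Setting of the problem

Let $\Omega\subset\mathbb R^n$ be nonempty, open and bounded, let $1<r<\infty$, and put $V=W_0^{1,r}(\Omega)$. Fix $m\in[r,\infty)$, with $m<nr/(n-r)$ if $r<n$, so that $V$ embeds compactly in $L^m(\Omega)$. Primes denote conjugate exponents.

Let $K\subset V$ be nonempty, closed and convex. Let $\Lambda$ be a metric space and let $P:K\to2^\Lambda$ have nonempty values. We write

$$a=(a_0,A):\Lambda\times\Omega\times\mathbb R\times\mathbb R^n\to\mathbb R\times\mathbb R^n,\qquad Jv=(v,\nabla v),$$

and define

$$\Phi(u,v)=\sup_{p\in P(u)}\int_\Omega\ \limsup_{\eta\to u(x),\ \eta\ne u(x)}a(p,x,\eta,\nabla u(x))\cdot Jv(x)\,dx .$$

Our problem is to find

$$u\in K\quad\text{such that}\quad\Phi(u,w-u)\ge0,\qquad\forall\,w\in K.\tag{2}$$

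If $a$ is continuous in $\eta$, this is problem (1). The pointwise hypotheses below are required for all $x$ outside one null set and all values of the other variables.

**(A1)** The function $a$ is measurable in $(x,\eta)$, for the product of the Lebesgue and Borel $\sigma$-algebras, and continuous in $(p,\xi)$.

**(A2)** There are a compact metric space $Z$, a Borel map $\omega:\mathbb R\to Z$ (the *profile*), and a function $\hat a(p,z,x,\eta,\xi)=(\hat a_0,\hat A)$, continuous in $(p,z,\xi)$, with the following properties. Every $z\in Z$ is the limit of $\omega(t_j)$ for some sequence $0\ne t_j\to0$, and

$$a(p,x,\eta+t,\xi)-\hat a(p,\omega(t),x,\eta,\xi)\to0\qquad\text{as }0\ne t\to0,$$

uniformly for $(p,\xi)$ in compact sets. No uniformity in $x$ or $\eta$ is required.

**(A3)** For some $c>0$, $g\in L^{r'}(\Omega)$ and $g_0\in L^{m'}(\Omega)$,

$$|A|\le g(x)+c\big(|\eta|^{m/r'}+|\xi|^{r-1}\big),\qquad |a_0|\le g_0(x)+c\big(|\eta|^{m-1}+|\xi|^{r/m'}\big).$$

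**(A4)** The field $A$ is monotone in $\xi$, and $\hat A$ is strictly monotone in $\xi$.

**(A5)** If $u_k\in K$, $u_k\rightharpoonup u$ and $p_k\in P(u_k)$, then $(p_k)$ has a convergent subsequence. If moreover $\nabla u_k\to\nabla u$ a.e. and $p_k\to p$, then $p\in P(u)$.

**(A6)** For some $v_0\in K$, the set $\{u\in K:\Phi(u,v_0-u)\ge0\}$ is bounded.

We denote by **(A5′)** the weaker form of (A5) whose second sentence is required only when $u_k\to u$ in norm. Under either form, constant sequences show that $P(u)$ is compact.

Hypothesis (A2) holds in each of the following cases.

(a) The function $a$ is continuous in $(p,\eta,\xi)$. Take $Z$ to be a point and $\hat a=a$.

(b) The limits $a^\pm(p,x,\eta,\xi)=\lim_{t\downarrow0}a(p,x,\eta\pm t,\xi)$ exist, uniformly for $(p,\xi)$ in compact sets. Take $Z=\{-1,1\}$, $\omega(t)=\operatorname{sign}t$ for $t\neq0$, and $\hat a(p,\pm1,\cdot)=a^\pm(p,\cdot)$. The jumps may be dense in $\mathbb R$, and their positions may depend measurably on $x$. They do not move with $p$.

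(c) We have $a=b\big(p,\sin\frac1{\eta-\psi(x)},x,\eta,\xi\big)$, with the convention $\sin\frac10=0$, where $\psi$ is measurable and $b$ is continuous in all variables except $x$. Take $Z=[-1,1]$ and $\omega(t)=\sin(1/t)$. Put $\hat a=b(p,z,x,\eta,\xi)$ if $\eta=\psi(x)$, and $\hat a=a$ otherwise.

If $0\neq t_j\to0$ and $\omega(t_j)\to z$, then $\hat a(p,z,x,\eta,\xi)=\lim_j a(p,x,\eta+t_j,\xi)$. Hence $\hat a$ is measurable in $(x,\eta)$ and satisfies (A3). Also, for $y\in\mathbb R^{1+n}$,

$$\limsup_{0\ne t\to0}a(p,x,\eta+t,\xi)\cdot y=\max_{z\in Z}\hat a(p,z,x,\eta,\xi)\cdot y.\tag{3}$$

In particular, $\Phi$ is well defined.

For a compact metric space $X$, let $\mathcal P(X)$ be the compact metrizable space of Borel probability measures on $X$, with weak convergence. For $k\in\mathbb N$ and $s\in\mathbb R$, define $\nu^{k,s}\in\mathcal P(Z)$ by

$$\int_Z\phi\,d\nu^{k,s}=\frac12\int_{-1}^1\phi\big(\omega(s+t/k)\big)\,dt,\qquad\phi\in C(Z).$$

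The first lemma replaces the strong convergence of the coefficients in the classical argument.

**Lemma 1.** *Let $v_k\rightharpoonup0$ in $V$, where $k$ runs through an infinite subset of $\mathbb N$. Let $F:Z\times\Omega\to\mathbb R^n$ be continuous in $z$ and measurable in $x$, with $\max_z|F(z,\cdot)|\in L^{r'}(\Omega)$. Then*

$$\int_\Omega\Big(\int_ZF(z,x)\,d\nu^{k,v_k(x)}(z)\Big)\cdot\nabla v_k(x)\,dx\to0 .$$

*Proof.* First let $F(z,x)=\phi(z)f(x)$, with $\phi\in C(Z)$ and $f\in L^{r'}(\Omega;\mathbb R^n)$. The function $h_k(s)=\int_Z\phi\,d\nu^{k,s}$ is continuous and bounded by $\|\phi\|_\infty$. Put $H_k(s)=\int_0^sh_k$. The sequence $H_k(v_k)$ is bounded in $V$, and it tends to zero in $L^r$ because $|H_k(v_k)|\le\|\phi\|_\infty|v_k|$. Therefore

$$h_k(v_k)\nabla v_k=\nabla H_k(v_k)\rightharpoonup0\quad\text{in }L^r,$$

which proves the assertion in this case.

In general, cover $Z$ by finitely many balls of radius $\delta$ with centres $z_i$, and take a subordinate continuous partition of unity $(\phi_i)$. The assertion holds for $F_\delta(z,x)=\sum_i\phi_i(z)F(z_i,x)$. As $\delta\to0$, the function $\max_z|F-F_\delta|$ tends to zero a.e., and hence in $L^{r'}$ by dominated convergence. Since $(\nabla v_k)$ is bounded in $L^r$, the assertion follows for $F$. □

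**Lemma 2.** *Let $\bar A:Z\times\mathbb R^n\to\mathbb R^n$ be continuous, and strictly monotone in its second variable. Let $\nu_k\in\mathcal P(Z)$, and let $A_k:\mathbb R^n\to\mathbb R^n$ be monotone maps such that $A_k-\int_Z\bar A(z,\cdot)\,d\nu_k\to0$ uniformly on bounded sets. If*

$$e_k=(A_k(\xi_k)-A_k(\xi))\cdot(\xi_k-\xi)\to0,$$

*then $\xi_k\to\xi$.*

*Proof.* Otherwise $|\xi_k-\xi|\ge\delta>0$ along a subsequence. Put $h_k=\delta(\xi_k-\xi)/|\xi_k-\xi|$. Monotonicity on the segment $[\xi,\xi_k]$ gives

$$e_k\ge(A_k(\xi+h_k)-A_k(\xi))\cdot h_k\ge\min_{z\in Z,\ |h|=\delta}(\bar A(z,\xi+h)-\bar A(z,\xi))\cdot h-o(1).$$

The minimum is positive, a contradiction. □

For the rest of this section, $\Lambda$ is compact.

**Lemma 3.** *Let $u_k\in K$, $u_k\rightharpoonup u$, $\mu_k\in\mathcal P(P(u_k))$, and $\mu_k\to\mu$ in $\mathcal P(\Lambda)$. Assume either (A5) and $\nabla u_k\to\nabla u$ a.e., or (A5′) and $u_k\to u$ in norm. Then $\mu\in\mathcal P(P(u))$.*

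*Proof.* In both cases $\max_{p\in P(u_k)}\operatorname{dist}(p,P(u))\to0$. Hence $\int\operatorname{dist}(p,P(u))\,d\mu=0$. □

For $\mu\in\mathcal P(\Lambda)$ we introduce averaged coefficients and the corresponding operators:

$$a^k(\mu,x,\eta,\xi)=\frac k2\int_{\eta-1/k}^{\eta+1/k}\int_\Lambda a(p,x,s,\xi)\,d\mu(p)\,ds,$$

$$\langle\mathcal A_k(\mu,u),v\rangle=\int_\Omega a^k(\mu,x,u,\nabla u)\cdot Jv\,dx .$$

By (A1), (A3) and dominated convergence, $a^k$ is measurable in $x$ and continuous in $(\mu,\eta,\xi)$. It satisfies (A3) with $|\eta|+1$ in place of $|\eta|$. Thus $\mathcal A_k:\mathcal P(\Lambda)\times V\to V^*$ is continuous, affine in $\mu$, and bounded on bounded sets uniformly in $k$.

**Lemma 4.** *Assume (A1), (A3) and (A5′), and let $C$ be the convex hull of finitely many points of $K$. For each $k$ there are $u\in C$ and $\mu\in\mathcal P(P(u))$ such that $\langle\mathcal A_k(\mu,u),w-u\rangle\ge0$ for all $w\in C$.*

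*Proof.* Give $E=\operatorname{span}C$ a Euclidean structure. For $u\in C$, let $T(u)\subset E$ consist of the vectors representing the restrictions to $E$ of $\mathcal A_k(\mu,u)$, with $\mu\in\mathcal P(P(u))$. These sets are nonempty and convex, and they lie in one closed ball $B$. By Lemma 3 and the continuity of $\mathcal A_k$, the graph of $T$ is closed.

Kakutani's theorem, applied on $C\times B$ to the map $(u,y)\mapsto\{\operatorname{proj}_C(u-y)\}\times T(u)$, gives $y\in T(u)$ with $u=\operatorname{proj}_C(u-y)$. This is the required inequality. □

## 3. The main result

We use the compactness of relaxed controls [17, Chapter IV] in the following form. Every sequence of measurable maps $x\mapsto\nu_x^k\in\mathcal P(Z)$ has a subsequence and a measurable limit $x\mapsto\nu_x\in\mathcal P(Z)$ such that

$$\int_\Omega\int_ZG\,d\nu^k_x\,dx\to\int_\Omega\int_ZG\,d\nu_x\,dx\tag{4}$$

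for every $G(z,x)$ that is continuous in $z$ and measurable in $x$, with $\max_z|G(z,\cdot)|\in L^1(\Omega)$.

**Theorem 5.** *Assume (A1)–(A6). Then there are $u\in K$, a measure $\mu\in\mathcal P(P(u))$ and a measurable map $x\mapsto\nu_x\in\mathcal P(Z)$ such that*

$$\int_\Omega\int_Z\int_{P(u)}\hat a(p,z,x,u,\nabla u)\cdot J(w-u)\,d\mu(p)\,d\nu_x(z)\,dx\ge0,\qquad\forall\,w\in K.\tag{5}$$

*In particular, $u$ solves (2). If in addition*

$$A(p,x,\eta,\xi)\cdot\xi\ge c_1|\xi|^r-g_1(x)\quad\text{with }c_1>0,\ g_1\in L^1(\Omega),\tag{6}$$

*then (A5) can be replaced by (A5′).*

*Proof.* By (3) and Fubini's theorem, the left side of (5) is at most $\Phi(u,w-u)$. So (5) implies (2).

(i) *Reduction to a bounded set.* Choose $R$ larger than $\|v_0\|$ and than a bound for the set in (A6). Suppose that (5) has been solved on $K_R=\{v\in K:\|v\|\le R\}$. Taking $w=v_0$ gives $\Phi(u,v_0-u)\ge0$, so $\|u\|<R$. For any $w\in K$, the point $u+t(w-u)$ then lies in $K_R$ for small $t>0$. Since (5) is linear in $w-u$, it holds on $K$.

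We may therefore assume that $K$ is bounded, and so weakly sequentially compact. The first sentence of (A5) shows that $P(K)$ is relatively compact. Replacing $\Lambda$ by the closure of $P(K)$, we may also assume that $\Lambda$ is compact.

(ii) *Approximation.* Let $(w_i)$ be dense in $K$. Lemma 4 gives $u_k\in K$ and $\mu_k\in\mathcal P(P(u_k))$ such that $f_k=\mathcal A_k(\mu_k,u_k)$ satisfies

$$\langle f_k,w_i-u_k\rangle\ge0,\qquad i\le k.\tag{7}$$

Along a subsequence, $\mu_k\to\mu$ and $u_k\rightharpoonup u\in K$. We can also arrange that $u_k\to u$ in $L^m$ and a.e., with $|u_k|\le U$ for some $U\in L^m$.

Put $v_k=u_k-u$. The functionals $f_k$ are bounded in $V^*$, and (7) gives $\langle f_k,v_k\rangle\le\langle f_k,w_i-u\rangle$ for $k\ge i$. Since $w_i$ can be taken arbitrarily close to $u$,

$$\limsup_k\langle f_k,v_k\rangle\le0.\tag{8}$$

(iii) *The coefficients along the sequence.* Set $\nu_x^k=\nu^{k,v_k(x)}$ and

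$$\begin{aligned}
\alpha_k(x,\xi)&=a^k(\mu_k,x,u_k(x),\xi),\\
\bar a(z,x,\xi)&=\int_\Lambda\hat a(p,z,x,u(x),\xi)\,d\mu(p),\\
\bar\alpha_k(x,\xi)&=\int_Z\bar a(z,x,\xi)\,d\nu_x^k(z).
\end{aligned}$$

Denote their $\mathbb R^n$-components by $A_k$, $\bar A$ and $\bar A_k$. We claim that, for a.e. $x$,

$$\alpha_k(x,\cdot)-\bar\alpha_k(x,\cdot)\to0\quad\text{uniformly on bounded sets.}\tag{9}$$

Indeed,

$$\alpha_k(x,\xi)=\frac12\int_{-1}^1\int_\Lambda a\big(p,x,u(x)+v_k(x)+t/k,\xi\big)\,d\mu_k(p)\,dt .$$

The increment $v_k(x)+t/k$ tends to zero uniformly in $t$, and it vanishes for at most one $t$. By (A2), we can replace the integrand by $\hat a(p,\omega(v_k(x)+t/k),x,u(x),\xi)$, with an error tending to zero uniformly for bounded $\xi$. For such $\xi$ and all $z\in Z$, the functions $p\mapsto\hat a(p,z,x,u(x),\xi)$ form a relatively compact subset of $C(\Lambda;\mathbb R^{1+n})$. Hence $\mu_k$ can be replaced by $\mu$, again with a uniformly vanishing error. This proves (9).

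(iv) *Convergence of the gradients.* By (9), (A3) and the bound $|u_k|\le U$, we have $A_k(\cdot,\nabla u)-\bar A_k(\cdot,\nabla u)\to0$ in $L^{r'}$. Lemma 1, with $F(z,x)=\bar A(z,x,\nabla u(x))$, now gives

$$\int_\Omega A_k(x,\nabla u)\cdot\nabla v_k\,dx\to0.$$

The scalar component of $\alpha_k(\cdot,\nabla u_k)$ is bounded in $L^{m'}$, and $v_k\to0$ in $L^m$. Consequently

$$\langle f_k,v_k\rangle=\int_\Omega e_k\,dx+o(1),\qquad e_k=\big(A_k(x,\nabla u_k)-A_k(x,\nabla u)\big)\cdot\nabla v_k\ge0 .$$

Together with (8), this yields

$$e_k\to0\ \text{ in }L^1(\Omega),\qquad\langle f_k,v_k\rangle\to0.\tag{10}$$

Pass to a subsequence with $e_k\to0$ a.e. By (A4), (9) and Lemma 2, $\nabla u_k\to\nabla u$ a.e. Under (A5), Lemma 3 gives $\mu\in\mathcal P(P(u))$.

If (6) holds, then

$$c_1|\nabla u_k|^r\le g_1+e_k+A_k(x,\nabla u_k)\cdot\nabla u+A_k(x,\nabla u)\cdot\nabla v_k.$$

The right side is uniformly integrable, by (10), (A3) and Hölder's inequality. Vitali's theorem gives $u_k\to u$ in $V$, so (A5′) is enough to conclude that $\mu\in\mathcal P(P(u))$.

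(v) *Passage to the limit.* By (9), the convergence of the gradients and the continuity of $\bar a$ in $(z,\xi)$,

$$\alpha_k(\cdot,\nabla u_k)-\bar\alpha_k(\cdot,\nabla u)\to0\quad\text{a.e.}$$

This sequence is bounded in $L^{m'}\times(L^{r'})^n$, so it converges weakly to zero there. Choose a further subsequence satisfying (4). Then, for each $v\in V$,

$$\langle f_k,v\rangle\to\langle f,v\rangle:=\int_\Omega\int_Z\bar a(z,x,\nabla u)\cdot Jv\,d\nu_x(z)\,dx,$$

and $f\in V^*$ by (A3). From (7) and (10),

$$\langle f,w_i-u\rangle=\lim_k\langle f_k,w_i-u_k\rangle\ge0\quad\text{for every }i.$$

The density of $(w_i)$ gives (5). □

In case (b), inequality (5) is a variational inequality for the single field $\int(\lambda(x)a^++(1-\lambda(x))a^-)\,d\mu$, where $\lambda(x)=\nu_x(\{1\})$. In case (a) we obtain the following.

**Corollary 6.** *Theorem 8 of [11] holds without (H4), (H5), (H9) and (H10). If (H5) is retained, one parameter $p\in P(u)$ satisfies the inequality in (1) for all $w\in K$.*

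*Proof.* Take $r=m=2$. Hypotheses (H1)–(H3) imply (A1)–(A4), with $Z$ a point. By (H6) and (H7), $u_k\rightharpoonup u$ and $p_k\in P(u_k)$ imply $\operatorname{dist}(p_k,P(u))\to0$, which gives (A5). Hypothesis (H8) places the set in (A6) inside a weakly compact set, so (A6) holds.

The functionals $v\mapsto\int_\Omega a(p,x,u,\nabla u)\cdot Jv\,dx$, with $p\in P(u)$, form a compact subset of $V^*$. Under (H5) this set is convex, so it contains their average with respect to $\mu$. □

The last assertion of Theorem 5 is suited to the minimax problems that motivate [11]. If $\Lambda$ is compact and $I:\Lambda\times V\to\mathbb R$ is continuous, then $P(u)=\operatorname{argmax}I(\cdot,u)$ satisfies (A5′), although it need not satisfy (H7).

## 4. Parameters chosen pointwise

Let $Q$ be a compact metric space. We call $b=(b_0,B):Q\times\Omega\times\mathbb R\times\mathbb R^n\to\mathbb R^{1+n}$ a *Leray–Lions family* if it is measurable in $x$, is continuous in $(q,\eta,\xi)$, satisfies (A3), and $B$ is strictly monotone in $\xi$.

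Given sets $\Gamma(x,\eta)\subset Q$, let $P_\Gamma(u)$ be the set of measurable maps $q:\Omega\to Q$ with $q(x)\in\Gamma(x,u(x))$ a.e. We seek $u\in K$ such that

$$\Psi(u,w-u):=\sup_{q\in P_\Gamma(u)}\int_\Omega b(q(x),x,u,\nabla u)\cdot J(w-u)\,dx\ge0,\qquad\forall\,w\in K.\tag{11}$$

This problem has the form (1), but $P_\Gamma(u)$ is in general not compact for convergence in measure. We call (11) *coercive* if (A6) holds with $\Psi$ in place of $\Phi$. A function on $\mathbb R$ is *regulated* if it has both one-sided limits at every point.

**Corollary 7.** *Let $b$ be a Leray–Lions family. Suppose that $\Gamma(x,\cdot)$ has closed graph for a.e. $x$, and that $\Gamma$ has a selection $\kappa(x,\eta)$ that is measurable in $(x,\eta)$ and regulated in $\eta$. If (11) is coercive, then it has a solution.*

*Proof.* Take $\Lambda$ to be a point and $a(x,\eta,\xi)=b(\kappa(x,\eta),x,\eta,\xi)$. We are in case (b) of Section 2, with $a^\pm=b(\kappa^\pm(x,\eta),x,\eta,\xi)$, where $\kappa^\pm$ are the one-sided limits of $\kappa$. Thus (A1)–(A5) hold.

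Since the graph is closed, both maps $\kappa^\pm(\cdot,u(\cdot))$ belong to $P_\Gamma(u)$. Choosing at each $x$ the one that gives the larger integrand, we get $\Phi\le\Psi$. Hence (A6) holds, and the solution given by Theorem 5 solves (11). □

From now on $r=m=2$ and $n\ge2$. We construct problems without solutions.

Choose $0\le\varphi\in C_c^\infty(\Omega)$ with $\int|\partial_2\varphi|>2\int|\partial_1\varphi|$; a bump function compressed in the $x_2$-direction will do. By approximating $-\frac12\operatorname{sign}\partial_2\varphi$, choose $\gamma\in C_c^\infty(\Omega)$ with $|\gamma|\le\frac12$ and

$$\int_\Omega\big(|\partial_1\varphi|+\gamma\,\partial_2\varphi\big)\,dx<0.\tag{12}$$

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. For $s\in[-1,1]$, put

$$M(s,x,\xi)=\xi-s\gamma(x)(\xi_2\mathbf e_1+\xi_1\mathbf e_2)-s\mathbf e_1+\gamma(x)\mathbf e_2 .$$

This field is smooth and affine in $\xi$, with a symmetric matrix. Direct computation gives

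$$\big(M(s,x,\xi)-M(s,x,\tilde\xi)\big)\cdot(\xi-\tilde\xi)\ge\tfrac12|\xi-\tilde\xi|^2,\tag{13}$$

$$M(s,x,s\mathbf e_1)=0\ \text{ for }s=\pm1,\qquad M(s,x,0)=-s\mathbf e_1+\gamma(x)\mathbf e_2.\tag{14}$$

For $j\ge1$, let

$$\varepsilon_j=8^{-j},\qquad \zeta_j(x)=2\varepsilon_j+\operatorname{dist}(x_1,2\varepsilon_j\mathbb Z),\qquad s_j=\partial_1\zeta_j,$$

with $s_j=1$ where the derivative does not exist. Then $2\varepsilon_j\le\zeta_j\le3\varepsilon_j$, the function $s_j$ takes the values $\pm1$, and $M(s_j,x,\nabla\zeta_j)=0$ a.e.

**Lemma 8.** *Let $K=H_0^1(\Omega)$ or $K=\{v\in H_0^1(\Omega):v\ge0\}$. For each $u\in K$, let $\mathcal S(u)$ be a set of measurable functions $s:\Omega\to[-1,1]$ such that, for every $j$,*

$$s=s_j\quad\text{a.e. on }\{2\varepsilon_j<|u|<4\varepsilon_j\}.$$

*Then the problem of finding $u\in K$ with*

$$\sup_{s\in\mathcal S(u)}\int_\Omega M(s(x),x,\nabla u)\cdot\nabla(w-u)\,dx\ge0,\qquad\forall\,w\in K,\tag{15}$$

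*is coercive and has no solution.*

*Proof.* By (13) and (14), $M(s,x,\xi)\cdot\xi\ge\frac12|\xi|^2-2|\xi|$. This gives coercivity with $v_0=0$.

Suppose that $u$ is a solution, and put $y=\min\{(u-\zeta_j)^+,\varepsilon_j\}$. Since $y\in H^1(\Omega)$ and $0\le y\le u^+$, we have $y\in H_0^1(\Omega)$ and $u-y\in K$.

On $S=\{0<u-\zeta_j<\varepsilon_j\}$ we have $\nabla y=\nabla u-\nabla\zeta_j$, and elsewhere $\nabla y=0$ a.e. On $S$ we also have $2\varepsilon_j<u<4\varepsilon_j$, so every $s\in\mathcal S(u)$ equals $s_j$ there. By (13),

$$\int_\Omega M(s,x,\nabla u)\cdot\nabla y\,dx=\int_S\big(M(s_j,x,\nabla u)-M(s_j,x,\nabla\zeta_j)\big)\cdot\nabla y\,dx\ge\frac12\int_\Omega|\nabla y|^2dx .$$

Taking $w=u-y$ in (15) gives $y=0$. Hence $u\le3\varepsilon_j$ for all $j$, that is, $u\le0$.

If $K=H_0^1(\Omega)$, repeat the argument with $y=-\min\{(\zeta_j-5\varepsilon_j-u)^+,\varepsilon_j\}$. Its gradient vanishes a.e. outside a set on which $-4\varepsilon_j<u<-2\varepsilon_j$ and $\nabla y=\nabla u-\nabla\zeta_j$. We obtain $u\ge-3\varepsilon_j$ for all $j$.

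Thus $u=0$ for either choice of $K$. But for $u=0$ and $w=\varphi$, (14) shows that the supremum in (15) is at most the negative number in (12). This is a contradiction. □

A *switching law* is an upper semicontinuous map $\Pi:\mathbb R\to2^Q$ with nonempty compact values. We say that $\Pi$ *chatters* if there are disjoint closed sets $Q_+,Q_-\subset Q$ and a point $t_0$ with the following property: there are sequences $t_j^+\to t_0$ and $t_j^-\to t_0$, both lying strictly on the same side of $t_0$, such that $\Pi(t_j^\pm)\subset Q_\pm$.

**Theorem 9.** *Let $n\ge2$ and $r=m=2$. For a switching law $\Pi$, consider the following statements.*

*(I) $\Pi$ has a regulated selection.*

*(II) Problem (11) with $\Gamma(x,\eta)=\Pi(\theta(x,\eta))$ has a solution whenever it is coercive. Here $K$ is any nonempty closed convex set, $b$ is any Leray–Lions family, and $\theta$ is any real function that is measurable in $x$ and continuous and strictly increasing in $\eta$.*

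*(III) $\Pi$ does not chatter.*

*Then (I) ⇒ (II) ⇒ (III). The three statements are equivalent in each of the following cases:*

*(α) $Q$ is a compact interval and the values of $\Pi$ are intervals;*

*(β) the graph of $\Pi$ is the closure of the graph of a continuous map $\kappa_0:D\to Q$, where $D$ is dense in $\mathbb R$.*

*Proof.* (I) ⇒ (II). A regulated selection $\kappa$ is Borel, and $\kappa(\theta(x,\cdot))$ is regulated by the assumptions on $\theta$. Corollary 7 applies.

(II) ⇒ (III). Suppose first that $\Pi$ chatters from the right of $t_0$. Choose a continuous function $\sigma:Q\to[-1,1]$ equal to $\pm1$ on neighbourhoods of $Q_\pm$. By upper semicontinuity, there are nondegenerate compact intervals $I_j^\pm\subset(t_0,t_0+1/j)$ such that $\sigma=\pm1$ on $\Pi(I_j^\pm)$. We choose them inductively so that both intervals $I_{j+1}^\pm$ lie strictly to the left of both intervals $I_j^\pm$.

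Define $\theta(x,\cdot)$ as follows:

- it equals $t_0+\eta$ for $\eta\le0$;
- it maps $[2\varepsilon_j,4\varepsilon_j]$ affinely and increasingly onto $I_j^+$ if $s_j(x)=1$, and onto $I_j^-$ if $s_j(x)=-1$;
- it interpolates affinely on the gaps between these intervals, and has slope one for $\eta\ge4\varepsilon_1$.

This function is continuous and strictly increasing in $\eta$, and measurable in $x$. Take $K=\{v\ge0\}$ and $b=(0,M(\sigma(q),x,\xi))$. For $u\in K$ and $q\in P_\Gamma(u)$, we have $\sigma(q(x))=s_j(x)$ a.e. on $\{2\varepsilon_j<u<4\varepsilon_j\}$. By Lemma 8, problem (11) is coercive and has no solution.

If $\Pi$ chatters from the left, apply this construction to $t\mapsto\Pi(-t)$. Then replace the data by $-K$, $-b(q,x,-\eta,-\xi)$ and $-\theta(x,-\eta)$. The substitution $u\mapsto-u$ shows that these data violate (II) for $\Pi$.

(III) ⇒ (I) in case (α). Write $\Pi(t)=[l(t),h(t)]$. We use the formula for the two-sided Skorokhod map, or play operator (compare [13]):

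$$\kappa(t)=\sup_{s\le t}\ \min\Big\{l(s),\ \inf_{[s,t]}h\Big\}.$$

Clearly $l\le\kappa\le h$. Let $t_1<t_2$. The terms with $s\le t_1$ in the formula for $\kappa(t_2)$ have supremum $\min\{\kappa(t_1),\inf_{[t_1,t_2]}h\}$. It follows that

$$\kappa(t_2)>\kappa(t_1)\ \Rightarrow\ \sup_{[t_1,t_2]}l\ge\kappa(t_2),\qquad\quad\kappa(t_2)<\kappa(t_1)\ \Rightarrow\ \inf_{[t_1,t_2]}h\le\kappa(t_2).$$

Suppose that $\kappa$ has no limit on one side of some $t_0$. Then there are $c_-<c_+$ such that, arbitrarily near $t_0$ on that side, $\kappa$ passes from below $c_-$ to above $c_+$ and back. The two implications give points converging to $t_0$ from that side with $l>c_+$, and other such points with $h<c_-$. So $\Pi$ chatters, contrary to (III).

(III) ⇒ (I) in case (β). Here $\Pi(t)=\{\kappa_0(t)\}$ for $t\in D$. If $\kappa_0$ had two distinct cluster values on one side of some point, disjoint closed neighbourhoods of them would show that $\Pi$ chatters. Thus $\kappa_0$ has one-sided limits along $D$ at every real point. The function $\kappa(t)=\lim_{D\ni s\downarrow t}\kappa_0(s)$ is then a regulated selection of $\Pi$. □

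We do not characterize (II) for laws outside the classes (α) and (β).

Theorem 9 also shows that the profile in (A2) cannot be allowed to depend on $x$. The law given by $\Pi(t)=\{\sin(1/t)\}$ for $t\ne0$ and $\Pi(0)=[-1,1]$ chatters. The proof above produces an unsolvable problem whose coefficients are continuous in $\eta$ except at $\eta=0$, where the profile is $\sin(1/\theta(x,t))$. For the same law with $\theta=\eta-\psi(x)$, every coercive problem is solvable, by Theorem 5 and case (c).

Finally, let $\operatorname{Sign}t=\{t/|t|\}$ for $t\ne0$, and $\operatorname{Sign}0=[-1,1]$.

**Corollary 10.** *Let $Q=[-1,1]$ and $\Gamma(x,\eta)=\operatorname{Sign}\theta(x,\eta)$. If $\theta$ is measurable in $x$ and real analytic in $\eta\in\mathbb R$, then every coercive problem (11) with a Leray–Lions family has a solution. For $n\ge2$ there is $\theta\in C^\infty(\mathbb R^{n+1})$ such that (11), with $K=H_0^1(\Omega)$ and $b=(0,M)$, is coercive and has no solution.*

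*Proof.* An analytic function $\theta(x,\cdot)$ either vanishes identically or has isolated zeros. Hence $\operatorname{sign}\theta(x,\cdot)$, with $\operatorname{sign}0=0$, is a regulated selection, and Corollary 7 applies.

For the second assertion, take $\chi\in C_c^\infty(\mathbb R)$ supported in $\{1\le|t|\le5\}$ and positive on $\{2\le|t|\le4\}$. Put

$$\theta(x,\eta)=\sum_{j\ge1}e^{-1/\varepsilon_j}\,\chi(\eta/\varepsilon_j)\,\sin(\pi x_1/\varepsilon_j).$$

The terms have disjoint supports, and the series converges uniformly with all its derivatives. For a.e. $x$ and $2\varepsilon_j<|\eta|<4\varepsilon_j$, we have $\operatorname{Sign}\theta(x,\eta)=\{s_j(x)\}$. Lemma 8 completes the proof. □
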